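# Epistemic Temporal Synthesis Is Decidable for Hierarchical Agents with Dice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis of strategies for $n$ agents with perfect recall from specifications in the linear temporal logic of knowledge, KLTL, when the agents know the strategies in use. Van der Meyden and Vardi conjectured that this problem is decidable if observations are hierarchical. Van der Meyden and Wilke refuted the conjecture.

We show that it becomes true when agents may roll dice. A die is either finite, of a size chosen by the synthesis algorithm, or countably infinite. A roll is seen by its owner and by the better informed agents, and the specification must hold for all outcomes. In this setting, realizability of full KLTL, with nested and negated knowledge, is decidable in $(n+1)$-EXPTIME, under both synchronous and asynchronous observation. The least informed agent needs no die, and the problem is undecidable as soon as any other agent lacks one. With synchronous observation and finite dice, finite-state strategies suffice and a Safraless procedure is complete. In general infinite memory can be necessary, but computable strategies suffice.

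## 1 Introduction

Synthesis asks for a program that meets a specification against every behaviour of its environment. When the components of a system see only part of its state, many requirements concern what they know. A sender should stop once it knows that its message has arrived, and an eavesdropper should never know who sent it. Requirements of the second kind are harder to handle, because they assert that certain other executions exist.

**Epistemic temporal specifications.** KLTL extends LTL with an operator $K_i$ for each agent $i$. Van der Meyden and Vardi [12] evaluate $K_i$ over the executions of the synthesised strategies, so that these strategies are known to the agents. They show that synthesis for one agent is 2EXPTIME-complete. Bozianu, Dima and Filiot [3] give a Safraless procedure and a tool for one agent and *positive* formulas, in which knowledge is not negated. They leave the full logic as future work, and in their prisoners case study they fix the strategies of all agents but one. This paper considers several agents and negated knowledge together.

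**Synthesis for several agents.** Distributed synthesis is undecidable already for LTL. For LTL it becomes decidable when the agents form a hierarchy in which each one sees everything that the next one sees [14, 16, 8, 1]. Van der Meyden and Vardi conjectured that the same holds for KLTL. However, van der Meyden and Wilke [13] proved undecidability for two agents, one omniscient and one blind.

Decidability on hierarchies has been recovered by restricting to positive formulas [13], and by assuming that the agents do not know the strategies [17, 10]. Neither approach can specify secrecy from an observer who knows the protocol. Such observers have been treated for particular safety properties in supervisory control [4, 22]. Closest to our work, Xie, Yin and Li [22] synthesise one coin-tossing supervisor that enforces current-state opacity against one observer. A related problem for deterministic transducers is left open in [7], where it is suspected to be undecidable.

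**Contributions.** We keep the whole logic and the semantics of knowledge of [12], and we let the agents roll dice. The rolls are part of an agent's information, so they respect the hierarchy. No probabilities are involved: every outcome is possible, and the specification must hold for all of them. For hierarchical environments we prove the following.

1. If every agent except possibly the least informed has a die, KLTL realizability is decidable in $(n+1)$-EXPTIME. Each die is either finite, of a size that the algorithm determines, or infinite. Observation may be asynchronous.
2. If an agent other than the least informed has no die, the problem is undecidable, whatever dice the others have.
3. With synchronous observation and finite dice as in item 1, finite-state strategies suffice, and the incremental Safraless method of [3] extends to the full multi-agent logic. Finite memory can fail without either of these two assumptions.

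In particular, take one controller with a private die and one less informed observer who knows the controller. Then synthesis is decidable for arbitrary combinations of liveness, knowledge and ignorance.

The main step removes one level of the hierarchy. Working level by level is classical [16, 8], but here the step must preserve the *exact* set of situations that the next agent considers possible. We show that two representatives of each situation are enough, apart from a separate treatment of unobservable cycles. The representative of least parity signature shows how to continue, as in proofs of positional determinacy [20, 5]. The one of greatest signature shows how to get there. This second choice is related to the selection of optimal runs in Bojańczyk's game for limitedness [2].

**Organization of the paper.** Section 2 defines the problem and states the main theorem. Section 3 introduces the automata. Section 4 removes one level of information, and Section 5 derives the decision procedure. Section 6 gives the Safraless procedure and Section 7 the undecidability result. The correctness of the translation from formulas to automata is proved in the Appendix.

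## 2 KLTL Realizability with Dice

**Environment model.** An environment for $n$ agents is a tuple
$$\mathcal M=(\mathcal P,(\Sigma_i)_{i\le n},S,S_0,\Delta,\tau,(o_i)_{i\le n})$$
of finite objects, where:

- $\mathcal P$ is a set of propositions, $\Sigma_i\neq\emptyset$ is the set of actions of agent $i$, and $\Sigma=\prod_i\Sigma_i$;
- $S$ is a set of states, $S_0\ne\emptyset$ is the set of initial states, and $\tau:S\to2^{\mathcal P}$ is a labelling;
- $\Delta\subseteq S\times\Sigma\times S$ gives every pair $(s,a)$ at least one successor;
- $o_i:S\to O_i\cup\{\varepsilon\}$ is the observation of agent $i$, and takes every value in $O_i$.

The value $o_i(s)=\varepsilon$ means that agent $i$ notices nothing when $s$ is entered, not even that a step took place. The environment is *synchronous* if this never happens.

The environment is *hierarchical* if for every $i<n$ there is a map $f_i$ with $f_i(\varepsilon)=\varepsilon$ and $o_{i+1}=f_i\circ o_i$. Thus agent 1 is the best informed. All environments below are hierarchical.

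**Dice and views.** A *die* is a nonempty finite set or $\mathbb N$. Let agent $i$ have the die $D_i$. It is rolled whenever agent $i$ makes an observation, and the result is seen by agents $1,\dots,i$.

Formally, put $X_{n+1}=\emptyset$, $f_n\equiv\varepsilon$ and $\mathrm{type}(\varepsilon)=\varepsilon$. For $i=n,\dots,1$ define
$$X_i=\{(o,d,x)\mid o\in O_i,\ d\in D_i,\ x\in X_{i+1}\cup\{\varepsilon\},\ \mathrm{type}(x)=f_i(o)\},$$
with $\mathrm{type}(o,d,x)=o$. A *view* of agent $i$ is a word in $X_i^*$. The morphism $(o,d,x)\mapsto x$ sends views of agent $i$ to views of agent $i+1$.

A *move* is a pair $(s,x)$ with $s\in S$, $x\in X_1\cup\{\varepsilon\}$ and $\mathrm{type}(x)=o_1(s)$. A *history* is a sequence of moves $\eta=(s_0,x_0)\dots(s_t,x_t)$. We put $\mathrm{view}_1(\eta)=x_0\cdots x_t$ and obtain $\mathrm{view}_i(\eta)$ by applying the morphisms above.

**Strategies.** A strategy of agent $i$ is a map $\lambda_i:X_i^*\to\Sigma_i$. A profile $\lambda=(\lambda_i)_i$ prescribes the joint action $\lambda(\eta)=(\lambda_i(\mathrm{view}_i(\eta)))_i$.

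An *execution* of $\lambda$ is an infinite sequence of moves $\rho=(s_0,x_0)(s_1,x_1)\dots$ such that $s_0\in S_0$ and $(s_t,\lambda(\rho_{\le t}),s_{t+1})\in\Delta$ for all $t$. Its nonempty finite prefixes are *$\lambda$-histories*. A map on words over a finite alphabet is *finite-state* if a Moore machine computes it.

**The logic.** KLTL formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\varphi\mid K_i\varphi .$$
Fix a profile $\lambda$. Formulas are evaluated at a position $t$ of an execution $\rho$. A proposition $p$ holds if $p\in\tau(s_t)$, and the temporal operators have their usual meaning. We put $\rho,t\models K_i\gamma$ if $\rho',t'\models\gamma$ for all executions $\rho'$ of $\lambda$ and all $t'$ such that $\mathrm{view}_i(\rho'_{\le t'})=\mathrm{view}_i(\rho_{\le t})$. The profile *realizes* $\varphi$ if $\rho,0\models\varphi$ for all its executions.

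**Realizability.** We consider three *kinds* of dice: $\mathsf{none}$ (a singleton), $\mathsf{fin}$ (any nonempty finite set) and $\mathsf{inf}$ (the set $\mathbb N$). An infinite die need not be a source of randomness. It can be read as a timer of unknown speed, consulted by a deterministic agent.

**Definition 1.** Let $\kappa\in\{\mathsf{none},\mathsf{fin},\mathsf{inf}\}^n$. A formula is *$\kappa$-realizable* in $\mathcal M$ if, for some dice $D_1,\dots,D_n$ of kinds $\kappa_1,\dots,\kappa_n$, some profile realizes it.

With synchronous observation and all kinds equal to $\mathsf{none}$, this is the problem of [13].

**Example 1.** There are three states, *wait*, *busy* and *done*, each labelled by its name. From *wait* the environment may stay or move to *busy*. In *busy*, agent 1 chooses between staying and moving to the sink *done*. Agent 1 sees the state. Agent 2 has a single action, notices nothing in *wait*, and sees the same tick in *busy* and *done*. Let
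$$\varphi=\Box(\mathit{busy}\to\Diamond\mathit{done})\wedge\Box\neg K_2\,\mathit{done}.$$

First delete *wait* and start in *busy*, so that the model is synchronous. The formula $\bigcirc(\neg K_2\,\mathit{busy}\wedge\neg K_2\,\mathit{done})$ is realizable with a coin for agent 1, but not without dice. The formula $\varphi$ requires arbitrarily long stays in *busy*. With finite dice, König's lemma then gives an infinite stay, so $\varphi$ is not realizable. With $D_1=\mathbb N$ it is realizable: agent 1 stays for as many steps as its first roll indicates.

Now start in *wait*. Then $\varphi$ is realizable without dice, since agent 1 can stay busy for as long as it has waited. No finite-state strategy works, for any finite dice, because a long stay in *busy* could be pumped to an infinite one.

**Theorem 1.** *Fix $n\ge1$ and $\kappa$, and consider $\kappa$-realizability of KLTL formulas in hierarchical environments.*

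1. *If $\kappa_i\ne\mathsf{none}$ for all $i<n$, the problem is in $(n+1)$-EXPTIME, and in $n$-EXPTIME for a fixed formula. For a realizable formula one can construct dice and computable strategies. If moreover $\mathcal M$ is synchronous and no $\kappa_i$ is $\mathsf{inf}$, the strategies can be taken finite-state.*
2. *If $\kappa_j=\mathsf{none}$ for some $j<n$, the problem is undecidable, even for synchronous environments and a fixed formula.*

Dice do not help for LTL formulas, since one can fix a face of each die. So the non-elementary lower bound of [14] applies, and the height of the tower must grow with $n$.

## 3 Automata on Infinite Words and Trees

**Words and games.** An infinite sequence of priorities is *accepting* if the largest priority occurring infinitely often is even. We use three standard facts.

- An LTL formula $\psi$ has an equivalent nondeterministic Büchi automaton with $2^{O(|\psi|)}$ states [21].
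- A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [15].
- Parity games have positional winning strategies. With $m$ positions and $c$ priorities, these can be computed in time $m^{O(c)}$ [5, 23].

**Demand automata.** The dice are not known in advance, so we need tree automata that do not depend on the branching degree. A *demand automaton* over a finite set $O$ is a tuple $\mathcal N=(Q,Q^0,\mathrm{type},\to,\mathrm{Dem},\Omega)$, where:

- $Q$ is a finite set of states, $Q^0\subseteq Q$ is the set of initial states, and $\mathrm{type}:Q\setminus Q^0\to O$;
- ${\to}\subseteq Q\times(Q\setminus Q^0)$ is the successor relation;
- $\mathrm{Dem}(q)$ is a list of subsets of $Q$, the *demands* of $q$;
- $\Omega:Q\to\mathbb N$ assigns priorities.

The size $\|\mathcal N\|$ is the sum of $|O|$, $|Q|$, the largest priority and the number of demands.

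A *direction set* over $O$ is a set $X$ with a surjection $\mathrm{type}:X\to O$. All our direction sets are countable and effectively given. A *run* of $\mathcal N$ on $X$ is a map $r:X^*\to Q$ such that:

- $r(\varepsilon)\in Q^0$;
- $r(u)\to r(ux)$ and $\mathrm{type}(r(ux))=\mathrm{type}(x)$ for all $u$ and $x$;
- for every $u$ and $Y\in\mathrm{Dem}(r(u))$, there is an $x$ with $r(ux)\in Y$;
- the priorities along every infinite branch are accepting.

Thus runs are accepting by definition.

**Signatures.** A *signature* is a tuple of ordinals indexed by the odd priorities in decreasing order. Signatures are well-ordered lexicographically. We write $\alpha\rhd_p\beta$ if the restriction of $\alpha$ to indices $\ge p$ is lexicographically at least that of $\beta$, and strictly greater when $p$ is odd. Note that
$$\alpha'\ge\alpha\rhd_p\beta\ge\beta'\quad\text{implies}\quad\alpha'\rhd_p\beta'. \tag{1}$$
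The next lemma is classical [20, 5].

**Lemma 1.** *(a) If $\alpha_0\rhd_{p_0}\alpha_1\rhd_{p_1}\cdots$, then $p_0p_1\dots$ is accepting.*

*(b) For every run $r$ there is a map $\mu$ from nodes to signatures such that $\mu(u)\rhd_{\Omega(r(u))}\mu(ux)$ for all $u$ and $x$.*

*Proof.* (a) Suppose that the largest recurring priority $p$ is odd. The restrictions to indices $\ge p$ are then eventually non-increasing, and they decrease infinitely often. This is impossible in a well-order.

(b) For odd $p$, write $u\succ_pu'$ if $u'$ is a proper descendant of $u$ and the largest priority on the path from $u$ to $u'$, excluding $u'$, is $p$. An infinite $\succ_p$-chain would give a rejecting branch. So $\mu_p(u)=\sup\{\mu_p(u')+1\mid u\succ_pu'\}$ is well defined. If $\Omega(r(u))\le p$, then $ux\succ_pu'$ implies $u\succ_pu'$, and hence $\mu_p(u)\ge\mu_p(ux)$. If $\Omega(r(u))=p$, then $u\succ_pux$ and the inequality is strict. Take $\mu=(\mu_p)_p$. ∎

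## 4 Removing One Level of Information

Fix a demand automaton $\mathcal N$ over $O$, a map $f:O\to O'\cup\{\varepsilon\}$ whose image contains $O'$, and a kind $\kappa\in\{\mathsf{fin},\mathsf{inf}\}$. For a direction set $X'$ over $O'$ and a die $D$, let
$$X'\otimes D=\{(o,d,x)\mid o\in O,\ d\in D,\ x\in X'\cup\{\varepsilon\},\ \mathrm{type}(x)=f(o)\}.$$
This is a direction set over $O$. In Section 2 we had $X_i=X_{i+1}\otimes D_i$.

Let $\pi$ be the morphism $(o,d,x)\mapsto x$. The *fibre* over $h\in X'^*$ of a run $r$ on $X'\otimes D$ is
$$r[h]=\{r(u)\mid\pi(u)=h\}.$$
It is the set of states that the less informed agent considers possible at $h$. We construct an automaton over $O'$ that describes exactly the maps $h\mapsto r[h]$.

**Sketch of the construction.** Unboundedly many nodes over $h$ can carry the same state. Merging them splices branches, which can break the parity condition. Keeping only one of them can remove states from later fibres. We therefore use two sets of edges, one to continue safely from every state of a fibre and one to reach every state of a fibre. The die allows a node to follow both.

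**Certificates.** A map $Z:X'^*\to2^Q$ defines a graph $G_Z$. Its vertices are the pairs $(h,q)$ with $q\in Z(h)$. Such a vertex lies *over* $h$ and has priority $\Omega(q)$.

A *direction* is a pair $(o,x)$ with $o\in O$, $x\in X'\cup\{\varepsilon\}$ and $\mathrm{type}(x)=f(o)$. There is an edge from the vertex $(h,q)$ to the vertex $(hx,q')$ if $q\to q'$ and $(\mathrm{type}(q'),x)$ is a direction. We call this pair the direction of the edge. The edge is *silent* if $x=\varepsilon$.

A *pump* is a vertex on a nonempty closed walk whose largest priority is even. Closed walks use only silent edges. Let $V_\infty$ be the set of vertices reachable from a pump, including the pumps. This set is closed under successors.

A *certificate* for $Z$ consists of a vertex $v_0=(\varepsilon,q_0)$ with $q_0\in Q^0$ and two sets of edges $E_{\min}$ and $E_{\max}$, such that:

- **(C1)** Every vertex is reachable from $v_0$ in $G_Z$.
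- **(C2)** Every vertex $(h,q)$ has an outgoing $E_{\min}$-edge in each direction. For each $Y\in\mathrm{Dem}(q)$, it has an $E_{\min}$-edge to a vertex whose state is in $Y$.
- **(C3)** All infinite $E_{\min}$-paths and all infinite $E_{\max}$-paths are accepting.
- **(C4)** If $\kappa=\mathsf{fin}$, every vertex outside $V_\infty$ is reachable from $v_0$ by an $E_{\max}$-path.

**Lemma 2.** *If $r$ is a run on $X'\otimes D$ with $D$ of kind $\kappa$, then the map $Z(h)=r[h]$ has a certificate.*

*Proof.* Put $\mathrm{im}(u)=(\pi(u),r(u))$ and $v_0=\mathrm{im}(\varepsilon)$. The map $\mathrm{im}$ is onto the vertices of $G_Z$ and sends edges of the tree to edges. This gives (C1). Take $\mu$ from Lemma 1.

*Least signatures.* For each vertex $v$, choose $u_v\in\mathrm{im}^{-1}(v)$ of least signature. Let $E_{\min}$ contain the edges from $v$ to the images of all children of $u_v$. Then (C2) holds because $r$ is a run. If $v$ has priority $p$ and $v'=\mathrm{im}(u')$ for a child $u'$ of $u_v$, then
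$$\mu(u_v)\rhd_p\mu(u')\ge\mu(u_{v'}).$$
By (1) and Lemma 1(a), infinite $E_{\min}$-paths are accepting. If $\kappa=\mathsf{inf}$, we take $E_{\max}=\emptyset$ and are done. Assume from now on that $D$ is finite.

*Vertices outside $V_\infty$ have finitely many preimages.* Suppose that $v=(h,q)$ has infinitely many preimages, and let $A$ be the tree of their prefixes. For $u\in A$, the word $\pi(u)$ is a prefix of $h$. So in a child $u(o,d,x)\in A$, the component $x$ is either $\varepsilon$ or the next letter of $h$. Thus $A$ is finitely branching, and it has an infinite branch.

The image of this branch is an accepting path through the finitely many vertices over prefixes of $h$. It therefore contains a pump. Every vertex on it reaches $v$, so $v\in V_\infty$.

*Greatest signatures.* For $v\notin V_\infty$ we can now choose $w_v\in\mathrm{im}^{-1}(v)$ of greatest signature. If $w_v$ has a parent $u$, we put the edge from $v^-=\mathrm{im}(u)$ to $v$ into $E_{\max}$. The vertex $v^-$ is also outside $V_\infty$. If its priority is $p$, then
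$$\mu(w_{v^-})\ge\mu(u)\rhd_p\mu(w_v).$$
So infinite $E_{\max}$-paths are accepting, which completes (C3).

It follows that $E_{\max}$ has no cycle. Indeed, the largest priority on a cycle would be even, so its vertices would be pumps outside $V_\infty$. The sequence $v,v^-,v^{--},\dots$ stays over prefixes of one word, so it terminates. Its last vertex has the root as its chosen preimage, and hence is $v_0$. This proves (C4). ∎

Let $D^*=\{0,\dots,|Q|\}$ if $\kappa=\mathsf{fin}$, and let $D^*=\mathbb N$ if $\kappa=\mathsf{inf}$.

**Lemma 3.** *If $Z$ has a certificate, then there is a run $r$ on $X'\otimes D^*$ such that $r[h]=Z(h)$ for all $h$.*

*Proof.* A *skeleton* is a nonempty prefix-closed set $T$ of finite paths from $v_0$, such that every infinite path with all its prefixes in $T$ is accepting.

Let $T^+$ consist of the paths of $T$ followed by finite, possibly empty, $E_{\min}$-paths. This is again a skeleton. Indeed, consider an infinite path with all its prefixes in $T^+$. Either all of them are in $T$, or there is a longest prefix in $T$ and every later edge is in $E_{\min}$. In the second case (C3) applies.

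*From a skeleton to a run.* We assign a path of $T^+$ to each node of $(X'\otimes D^*)^*$. The root gets the trivial path. Suppose that $u$ gets $\xi$, and let $(o,x)$ be a direction. List the one-edge extensions of $\xi$ in $T^+$ in this direction as $\xi_0,\dots,\xi_m$, using a fixed order on $Q$. There is at least one by (C2), and there are at most $|Q|$. The child $u(o,d,x)$ gets $\xi_{\min(d,m)}$.

The path assigned to $u$ ends in a vertex over $\pi(u)$. Let $r_T(u)$ be its state. Demands are met by (C2), and branches are accepting because $T^+$ is a skeleton. So $r_T$ is a run. We have $r_T[h]\subseteq Z(h)$. Every path of $T$ is assigned to some node, so $q\in r_T[h]$ whenever a path of $T$ ends in $(h,q)$.

*The case $\kappa=\mathsf{inf}$.* The paths from $v_0$ with at most $j$ edges form a skeleton $T_j$. Fix a computable bijection $d\mapsto(j(d),e(d))$ from $\mathbb N$ to $\mathbb N^2$. Define
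$$r(\varepsilon)=q_0,\qquad r\big((o,d,x)u\big)=r_{T_{j(d)}}\big((o,e(d),x)u\big).$$
This is a run, and $r[h]=\bigcup_jr_{T_j}[h]$. The union equals $Z(h)$ by (C1).

*The case $\kappa=\mathsf{fin}$.* We need a single skeleton that reaches every vertex. For each pump $w$, fix a nonempty closed walk $c_w$ at $w$ whose largest priority is even.

Call a path *basic* if it has the form $eg$, where $e$ is an $E_{\max}$-path from $v_0$ and $g$ has at most $|Q|$ edges. Let $T$ consist of the basic paths and of all prefixes of the paths
$$eg\,c_w^{\,j}\,y, \tag{2}$$
where $eg$ is basic and ends in a pump $w$, and $y$ is any path from $w$ with at most $j$ edges. In words, $j$ turns around a pump allow $j$ arbitrary steps.

We first show that $T$ reaches every vertex $v$. For $v\notin V_\infty$ this is (C4). Otherwise, choose a pump $w=(h,q)$ that reaches $v$, with $h$ as short as possible. Take a path from $v_0$ to $w$. Its vertices over proper prefixes of $h$ are outside $V_\infty$, by the choice of $h$. Using (C4), replace the part up to the last of these vertices by an $E_{\max}$-path $e$. If $h=\varepsilon$, let $e$ be trivial. All later vertices lie over $h$, so after removing cycles the remainder $g$ has at most $|Q|$ edges. Now take a path $y$ from $w$ to $v$, and let $j$ be its length in (2).

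Next we show that $T$ is a skeleton. Let $\xi$ be an infinite path with all its prefixes in $T$. If it is an $E_{\max}$-path, it is accepting by (C3). Otherwise, let $m$ be the number of edges before its first edge outside $E_{\max}$.

Every prefix of $\xi$ longer than $m+|Q|$ is a prefix of a path (2) in which $e$ has at most $m$ edges. The part $eg$ is then a prefix of $\xi$ of length at most $m+|Q|$. So one path $eg$ serves for arbitrarily long prefixes of $\xi$. Since $y$ has at most $j$ edges, $j$ tends to infinity with the length of these prefixes. Hence $\xi=eg\,c_w^{\,\omega}$, which is accepting.

Thus $r_T$ has the required fibres. ∎

**The automaton for certificates.** We encode $Z$ and a certificate by giving each node $h$ of $X'^*$ a *label*. The label records:

- the type of the last letter of $h$, or the state $q_0$ if $h$ is the root;
- the set $Z(h)$, and the subset corresponding to $V_\infty$;
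- for each of $E_{\min}$ and $E_{\max}$, the edges entering from the parent of $h$ and the silent edges over $h$, as subsets of $Q\times Q$.

There are $2^{\mathrm{poly}(\|\mathcal N\|)}$ labels. Edges stay over a node or go to one of its children. So each of the following conditions involves only the label of $h$ and that of its parent, if there is one.

1. The recorded edges belong to $G_Z$.
2. The recorded part of $V_\infty$ is the closure under silent edges of the pumps over $h$ and the successors over $h$ of the parent's recorded part.
3. Every vertex over $h$ is reached by silent edges from the target of an entering edge, or from $v_0$ if $h$ is the root.
4. If $\kappa=\mathsf{fin}$, the same holds with $E_{\max}$-edges for every vertex over $h$ outside $V_\infty$.
5. The first sentence of (C2) holds for the silent directions at $h$ and for the directions from the parent to $h$.
6. No $E_{\min}$-cycle or $E_{\max}$-cycle over $h$ has an odd largest priority.

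By induction on $h$, condition 2 identifies $V_\infty$ correctly, and conditions 3 and 4 are equivalent to (C1) and (C4). For condition 4, recall that the predecessors of a vertex outside $V_\infty$ are outside $V_\infty$. Condition 6 is (C3) for paths that are eventually silent.

Every other infinite path follows a branch of $X'^*$. A Büchi automaton of polynomial size can read the labels on a branch and detect a rejecting path. At some point it guesses one of the two edge sets, an odd priority $p$ and a vertex. At each further label it extends the path by one entering edge and some silent edges, using only priorities $\le p$. It accepts if it meets $p$ infinitely often. Let $\mathcal B$ be a deterministic parity automaton for the complement of this language.

A state of the new automaton $\mathcal N'$ is a label together with the state of $\mathcal B$ after reading it. Its type comes from the label and its priority from $\mathcal B$. Initial states and successors enforce conditions 1–6 and the transitions of $\mathcal B$.

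It remains to express the second sentence of (C2). Consider $q\in Z(h)$ and a demand $Y\in\mathrm{Dem}(q)$ that is not met by a silent $E_{\min}$-edge from $q$. For each such pair, the state demands a child whose label has an entering $E_{\min}$-edge $(q,q')$ with $q'\in Y$. We write $\mathrm{set}(\cdot)$ for the $Z$-component of a state of $\mathcal N'$.

**Theorem 2.** *The automaton $\mathcal N'$ has $\mathrm{poly}(\|\mathcal N\|)$ priorities and can be built in time $2^{\mathrm{poly}(\|\mathcal N\|)}$. For every direction set $X'$ over $O'$, the following hold.*

*(a) For every run $r$ of $\mathcal N$ on $X'\otimes D$, with $D$ of kind $\kappa$, there is a run $r'$ of $\mathcal N'$ on $X'$ such that $\mathrm{set}(r'(h))=r[h]$ for all $h$.*

*(b) For every run $r'$ of $\mathcal N'$ on $X'$, there is a run $r$ of $\mathcal N$ on $X'\otimes D^*$ satisfying the same equality. It is computable if $r'$ is. It is finite-state if $r'$ is finite-state, $\kappa=\mathsf{fin}$, and $f$ does not take the value $\varepsilon$.*

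*Proof.* The bounds follow from Section 3. By construction, the runs of $\mathcal N'$ are the encodings of maps $Z$ with a certificate. Lemmas 2 and 3 therefore give (a) and the existence of $r$ in (b).

Choose each $c_w$ effectively from the label. Membership of a path in the skeletons of Lemma 3 is then decidable from the labels along the path. So $r$ is computable from $r'$.

If $f$ does not take the value $\varepsilon$, there are no silent edges and no pumps. For $\kappa=\mathsf{fin}$, the skeleton then consists of the basic paths. A machine for $r$ stores the state of the machine for $r'$, the current state of $\mathcal N$, and the number of edges after the longest $E_{\max}$-prefix, capped at $|Q|+1$. ∎

## 5 Decision Procedure for Hierarchical KLTL Synthesis

**Sketch of the construction.** As in [3], we replace knowledge subformulas by propositions whose values are guessed. A claim that $K_i\gamma$ holds starts a universal check of $\gamma$. A claim that it fails requires a witness against $\gamma$ somewhere in the same fibre. We build an automaton $\mathcal N_0$ that carries out these checks on the tree of histories. We then apply Theorem 2 once for each agent.

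**The base automaton.** Let $\mathbb K_i$ be the set of subformulas of $\varphi$ of the form $K_i\gamma$, and let $\mathbb K=\bigcup_i\mathbb K_i$. For a subformula $\psi$, let $\hat\psi$ be the LTL formula over $\mathcal P\cup\mathbb K$ obtained by reading its outermost knowledge subformulas as propositions.

For $k=K_i\gamma$, take a Büchi automaton $\mathcal A_k$ for $\neg\hat\gamma$. Take also an automaton $\mathcal A_*$ for $\neg\hat\varphi$. We assume that their state sets are disjoint and that each has one initial state, $b_k$ or $b_*$, without incoming transitions. Let $Q_A$, $\delta$ and $F$ denote the unions of their states, transitions and accepting states.

The set of *tasks* is $\Theta=\{\mathsf{main}\}\cup(\{\forall,\exists\}\times Q_A)$. Put $O_0=S\times\Theta$ and $f_0(s,\theta)=o_1(s)$. For an auxiliary finite die $D_0$, let $X_0=X_1\otimes D_0$. A letter of $X_0$ is a move together with a task and a roll of $D_0$. So every node of $X_0^*$ other than the root determines a history.

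The automaton $\mathcal N_0$ over $O_0$ has one initial state $\mathsf{init}$. For each type $(s,\theta)$ it has one *dead* state, and *alive* states $(s,\theta,a,C)$ with $a\in\Sigma$ and $C\subseteq\mathbb K$.

For an alive state $q=(s,\theta,a,C)$, let $\mathrm{next}(q)=\{s'\mid(s,a,s')\in\Delta\}$ and $\ell=\tau(s)\cup C$. The state has the following compulsory and optional tasks for its children.

| Task of $q$ | Compulsory | Optional |
|---|---|---|
| $\mathsf{main}$ | $\mathsf{main}$, and $(\forall,b_k)$ for $k\in\mathbb K$ | $(\exists,b_k)$ for $k\in\mathbb K$ |
| $(\forall,b_k)$ with $k\in\mathbb K\setminus C$ | none | none |
| any other $(\forall,b)$ | $(\forall,b')$ for $b'\in\delta(b,\ell)$ | none |
| $(\exists,b)$ | none | $(\exists,b')$ for $b'\in\delta(b,\ell)$ |

The state $\mathsf{init}$ is treated like a $\mathsf{main}$ state, with $\mathrm{next}=S_0$ and the additional compulsory task $(\forall,b_*)$. Dead states have $\mathrm{next}=\emptyset$. The successors of $q$ of type $(s',\theta')$ are:

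- all alive states of this type, if $s'\in\mathrm{next}(q)$ and $\theta'$ is compulsory;
- all states of this type, if $s'\in\mathrm{next}(q)$ and $\theta'$ is optional;
- only the dead state of this type, otherwise.

Each alive state with an $\exists$-task demands an alive child. There are no other demands.

An alive state with task $(\forall,b)$ has priority 1 if $b\in F$, and priority 0 otherwise. One with task $(\exists,b)$ has priority 2 if $b\in F$, and priority 1 otherwise. All remaining states have priority 0.

A set of states of $\mathcal N_0$ is *$i$-consistent* if:

- its alive states agree on $a_i$ and on $C\cap\mathbb K_i$;
- whenever one of its alive states omits some $k\in\mathbb K_i$ from $C$, the set contains an alive state with task $(\exists,b_k)$.

For a run $r$ on $X_0$ and a view $h\in X_i^*$, let $r[h]_i$ be the set of states at the nodes whose image in $X_i^*$ is $h$. The run is *consistent* if $r[h]_i$ is $i$-consistent for all $i\ge1$ and all $h$.

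**Lemma 4.** *Fix $D_1,\dots,D_n$. If some profile realizes $\varphi$, then $\mathcal N_0$ has a consistent run with $D_0$ a singleton. Conversely, let $r$ be a consistent run for any $D_0$. Let $\lambda_i(h)$ be the common action $a_i$ of the alive states in $r[h]_i$, or a default action if there are none. Then $\lambda$ realizes $\varphi$.*

The proof is in the Appendix.

**The chain of automata.** Assume that $\kappa_i\ne\mathsf{none}$ for $i<n$, and put $\kappa_0=\mathsf{fin}$. For a state $q$ of $\mathcal N_0$, let $\mathrm{cont}(q)=\{q\}$.

For $i=0,\dots,n-1$, apply Theorem 2 to $\mathcal N_i$, $f_i$ and $\kappa_i$. Define the *content* of a state of the resulting automaton by
$$\mathrm{cont}(q')=\bigcup_{q\in\mathrm{set}(q')}\mathrm{cont}(q).$$
Delete the states whose content is not $(i+1)$-consistent, and call the result $\mathcal N_{i+1}$. Its runs are the previous runs that avoid the deleted states.

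**Lemma 5.** *Fix $D_n$. The automaton $\mathcal N_n$ has a run on $X_n$ if and only if $\mathcal N_0$ has a consistent run for some dice $D_0,\dots,D_{n-1}$ of kinds $\kappa_0,\dots,\kappa_{n-1}$.*

*Proof.* Suppose that runs $r_0,r_1,\dots$ on $X_0,X_1,\dots$ satisfy $\mathrm{set}(r_{i+1}(h))=r_i[h]$. The set $r_0[h]_{i+1}$ is the union of the sets $r_0[u]_i$ over the nodes $u$ that project to $h$. So by induction,
$$\mathrm{cont}(r_i(h))=r_0[h]_i. \tag{3}$$

Given a consistent run $r_0$, apply Theorem 2(a) repeatedly. By (3), no deleted state occurs, so we obtain a run of $\mathcal N_n$.

Conversely, given $r_n$, apply Theorem 2(b) to obtain $D_{n-1},r_{n-1},\dots,D_0,r_0$ in this order. Every state of $\mathcal N_i$ has $i$-consistent content, so $r_0$ is consistent by (3). ∎

**The final game.** We test whether $\mathcal N_n$ has a run by a parity game between Automaton and Pathfinder. Automaton chooses an initial state, and a player who cannot move loses. From a state $q$, a round is played as follows.

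- If $\kappa_n=\mathsf{none}$, Automaton chooses one successor of each type, so that every demand of $q$ is met. Pathfinder selects one of them.
- Otherwise, Pathfinder names a type or a demand of $q$. Automaton answers with a successor of that type or in that demand.

A run gives a winning strategy for Automaton, who follows the run tree.

Conversely, a positional winning strategy gives a run in which the state of a child depends only on the state of its parent and on its last letter. In the first case this is immediate. In the second, let $D_n$ be $\mathbb N$ or $\{0,\dots,m\}$ according to $\kappa_n$, where $m$ bounds the number of demands of a state. The child with type $o$ and roll $j$ gets the answer to the $j$-th demand, if that answer exists and has type $o$. Otherwise it gets the answer to $o$. All demands are met, and every branch is a play of the strategy.

*Proof of Theorem 1(1).* By Lemmas 4 and 5, $\varphi$ is $\kappa$-realizable exactly when Automaton wins the game.

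We have $\|\mathcal N_0\|\le\mathrm{poly}(|\mathcal M|)\cdot2^{O(|\varphi|)}$. The size of $\mathcal N_n$ is $n$-fold exponential in a polynomial of this quantity, and its number of priorities is $(n-1)$-fold exponential. The same bounds hold for the game, since choosing one successor per type only raises the size to the power $|O_n|\le|S|$. Solving the game gives the stated complexity.

If Automaton wins, we obtain a computable run $r_n$. Theorem 2(b) then gives dice and computable runs $r_{n-1},\dots,r_0$. By (3) and Lemma 4, the action $\lambda_i(h)$ can be read from $r_i(h)$. If $\mathcal M$ is synchronous and no die is infinite, all these runs are finite-state, and hence so are the strategies. ∎

## 6 A Safraless Procedure

Theorem 2 uses determinization. For synchronous environments and finite dice, it can be replaced by the bounded counting of [9, 18, 6, 3].

For $B\in\mathbb N$, let $\mathcal N_0[B]$ be $\mathcal N_0$ extended with a counter. The counter records the number of occurrences of priority 1 since the last occurrence of priority 2, or since the root. We forbid it to exceed $B$, and then set all priorities to 0. Demands and consistency ignore the counter.

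When all priorities are 0, condition (C3) is automatic. If a certificate exists, we may then take both $E_{\min}$ and $E_{\max}$ to be the set of all edges. A state of $\mathcal N'$ needs to record only its type and the set $Z(h)$, and all priorities of $\mathcal N'$ are again 0. So Section 5, applied to $\mathcal N_0[B]$, consists of $n$ subset constructions followed by a safety game $G(B)$.

**Corollary 1.** *Let $\mathcal M$ be synchronous and hierarchical, let $\kappa_i=\mathsf{fin}$ for $i<n$, and let $\kappa_n\ne\mathsf{inf}$. A KLTL formula is $\kappa$-realizable in $\mathcal M$ if and only if Automaton wins $G(B)$ for some $B$.*

*Proof.* The proof of Lemma 5 applies to $\mathcal N_0[B]$. So Automaton wins $G(B)$ exactly when this automaton has a consistent run. Such a run projects to a consistent run of $\mathcal N_0$, and Lemma 4 applies.

Conversely, if $\varphi$ is realizable, the proof of Theorem 1(1) gives a consistent run $r_0$ computed by a finite machine, say with $B$ states. Suppose that a segment of a branch contained $B+1$ nodes of priority 1 and none of priority 2. Two of these nodes would have the same machine state, and repeating the part between them would give a rejecting branch. Hence $r_0$ extends to a consistent run of $\mathcal N_0[B]$. ∎

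## 7 Agents without Dice

We prove Theorem 1(2). The idea of storing counter values as numbers of indistinguishable histories is due to van der Meyden and Wilke [13]. We give a version that the dice of the other agents cannot disturb.

A *reset machine* has finitely many locations and counters, and the counters are initially zero. An instruction changes the location and increments, decrements or resets one counter. Decrementing a zero counter is not allowed.

It is undecidable whether a lossy counter machine has a run that visits a given set of final locations infinitely often [11, 19]. The same follows for reset machines, by replacing zero tests with resets. Indeed, every reset run is a lossy run, and every lossy run is dominated by a reset run with the same instructions.

*Proof of Theorem 1(2).* Let $\kappa_j=\mathsf{none}$ with $j<n$, and take a reset machine. A state of the environment consists of:

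- a location;
- a flag *dec*, saying whether the last instruction was a decrement;
- a *token*, which is *source*, *paid*, *gone* or the name of a counter.

There is also an unlabelled error sink. The initial state has the initial location, a false flag and the token *source*. Agents $1,\dots,j$ see the state, and the other agents see a constant tick.

Agent $j+1$ chooses an instruction, agent $j$ chooses *keep* or *pay*, and all other agents have a single action. An instruction that does not start at the current location leads to the sink. Otherwise the location and the flag are updated, and the token changes as follows.

- On an increment of $c$, the token *source* either stays or becomes $c$, as the environment chooses.
- On a reset of $c$, the token $c$ becomes *gone*.
- On a decrement of $c$, the token $c$ becomes *paid* if agent $j$ pays.
- The token *paid* always becomes *gone*. In all other cases the token is unchanged.

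Let *final* label the states whose location is final, and take
$$\varphi=\Box\Diamond\mathit{final}\ \wedge\ \Box(\mathit{dec}\to\neg K_{j+1}\neg\mathit{paid}).$$

Suppose that the machine has a run visiting final locations infinitely often. The agents ignore their dice, and agent $j+1$ plays the instructions of this run. At a decrement of $c$, agent $j$ pays on exactly one of the possible state sequences that end with token $c$. By induction, the number of these sequences equals the value of $c$, so one is available. Every possible state sequence is compatible with all rolls. Hence the profile realizes $\varphi$.

Conversely, suppose that a profile realizes $\varphi$. Fix one face of each die $D_i$ with $i>j$, and consider the executions in which only these faces of those dice occur. There the view of agent $j+1$ depends only on time, so it plays a fixed sequence of instructions. By the first conjunct, this sequence follows the control graph and visits final locations infinitely often.

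In these executions the view of agent $j$ depends only on the state sequence, since $D_j$ is a singleton and the dice of better informed agents are hidden from it. So a state sequence whose last token is not *source* has exactly one continuation. Also, exactly one sequence of each length ends with *source*.

Let $N_c(t)$ count the sequences $s_0\dots s_t$ that end with token $c$. An increment of $c$ adds one to $N_c$, a reset sets it to zero, and instructions on other counters leave it unchanged. After a decrement of $c$, the second conjunct gives a history of the same length, with the same fixed faces, that ends with *paid*. So $N_c$ decreases by at least one.

By induction, $N_c(t)$ is at most the value of $c$ in the machine, and every decrement is allowed. The instructions therefore form the required run. ∎

## 8 Conclusion

The undecidability of hierarchical epistemic synthesis comes from counting: a deterministic agent has a limited supply of histories with which to keep another agent uncertain. Dice remove this limit, and Theorem 1 shows exactly which agents need them. The full logic is then decidable, with nested and negated knowledge and with unobservable steps.

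We have not proved a matching $(n+1)$-EXPTIME lower bound for $n\ge2$. We also do not treat dice of a prescribed size greater than one, probabilistic notions of secrecy, or non-hierarchical systems such as the full prisoners puzzle of [3]. On the practical side, it remains to be seen whether the antichain techniques of [6, 3] make the games of Section 6 tractable for one controller and one observer.

## Appendix: Correctness of the Base Automaton (Proof of Lemma 4)

In both directions we attach a set $C(\eta)\subseteq\mathbb K$ to every $\lambda$-history $\eta$. For an execution $\rho$, let $w(\rho,t)$ be the infinite word with letters $\tau(s_j)\cup C(\rho_{\le j})$ for $j\ge t$. We call a node alive if its state is alive.

**From a profile to a run.** Let $\lambda$ realize $\varphi$. The truth of a formula of $\mathbb K_i$ at a position depends only on the view of agent $i$. So we can let $C(\eta)$ be the set of formulas of $\mathbb K$ that are true at the end of $\eta$. For $k=K_i\gamma$, the automaton $\mathcal A_k$ then accepts $w(\rho,t)$ exactly when $\rho,t\not\models\gamma$. The automaton $\mathcal A_*$ accepts no word $w(\rho,0)$.

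Take $D_0$ to be a singleton, and define the run from the root down. An alive node with history $\eta$ carries $\lambda(\eta)$ and $C(\eta)$. It remains to decide which optional children are alive.

Let $u$ be an optional child with task $(\exists,b_k)$, where $k=K_i\gamma$. Let its history $\eta$ end at position $t$. We make $u$ alive exactly when some execution $\rho$ extending $\eta$ has $\rho,t\not\models\gamma$. In that case, fix such a $\rho$ and an accepting run of $\mathcal A_k$ on $w(\rho,t)$. The descendants of $u$ that follow $\rho$ and this run, with $\exists$-tasks, are alive. All its other descendants are dead.

All demands are met. A branch that is eventually dead, or always has task $\mathsf{main}$, is accepting. An alive branch with $\exists$-tasks is accepting by the choice just made.

An alive branch with $\forall$-tasks follows an execution $\rho$. It spells a run of $\mathcal A_*$ on $w(\rho,0)$, or a run of $\mathcal A_k$ on some $w(\rho,t)$ with $k=K_i\gamma\in C(\rho_{\le t})$. In the latter case $\rho,t\models\gamma$. In both cases the run visits $F$ only finitely often, so the branch is accepting.

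Finally, we check consistency. The values $a_i$ and $C\cap\mathbb K_i$ depend only on the view of agent $i$. Suppose that $k=K_i\gamma$ is false at the view $h$. Then $\rho',t'\not\models\gamma$ for some position with this view. The node that follows $\rho'$ with task $\mathsf{main}$ before $t'$, and has task $(\exists,b_k)$ at $t'$, is alive and lies over $h$.

**From a run to a profile.** Let $r$ be a consistent run, and let $\lambda$ be as in the lemma. The parent of an alive node is alive or is the root, and every alive node carries the joint action prescribed by $\lambda$. So the history of an alive node is a $\lambda$-history. Conversely, by induction on its length, every $\lambda$-history belongs to an alive node all of whose tasks are $\mathsf{main}$.

By consistency, all alive nodes with history $\eta$ carry the same set, which we call $C(\eta)$. Moreover, $C(\eta)\cap\mathbb K_i$ depends only on $\mathrm{view}_i(\eta)$. We show by induction on $k=K_i\gamma$ that, for all $\rho$ and $t$,
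$$k\in C(\rho_{\le t})\iff\rho,t\models k .$$
By the induction hypothesis, $\mathcal A_k$ accepts $w(\rho',t')$ exactly when $\rho',t'\not\models\gamma$.

Suppose that $k\in C(\rho_{\le t})$, but $\gamma$ fails at a position $(\rho',t')$ with the same view for agent $i$. Then $k\in C(\rho'_{\le t'})$, and $\mathcal A_k$ has an accepting run on $w(\rho',t')$. Take a branch that follows $\rho'$, with task $\mathsf{main}$ before $t'$ and with the $\forall$-tasks of this run from $t'$ on. All these tasks are compulsory, so the branch is alive. It sees priority 1 infinitely often and never sees priority 2, which is a contradiction.

Suppose that $k\notin C(\rho_{\le t})$. By consistency, some alive node with the same view for agent $i$ has task $(\exists,b_k)$. Following the demands from this node gives an infinite alive branch. The branch spells an execution $\rho'$ and a run of $\mathcal A_k$ on $w(\rho',t')$, where $t'$ is the position of the node. From $t'$ on its priorities are 1 or 2, and the branch is accepting, so this run visits $F$ infinitely often. Hence $\rho',t'\not\models\gamma$, and $\rho,t\not\models k$.

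This completes the induction. If some execution $\rho$ violated $\varphi$, then $\mathcal A_*$ would accept $w(\rho,0)$. The compulsory task $(\forall,b_*)$ would then give a rejecting branch as above. So $\lambda$ realizes $\varphi$. ∎
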